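# Model Averaging in Bayesian Compressed Regression: A Ridge Limit and a Freezing Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian compressed regression fits a conjugate linear model to each of $s$ random projections of the predictors and weights the fits by marginal likelihood. We ask what estimator results, and how much of the randomness of the projections it removes. For uniformly distributed projections we answer both questions for every $s$, with no sampling model for the data. The model average is ridge regression plus noise. Its penalty maximizes an empirical Bayes criterion, subject to a lower bound that depends on the design and on $\log s$ but not on the response. While this bound is active, the weights have a Poisson–Dirichlet limit with an explicit index, and a positive fraction of the noise survives. Releasing the bound takes exponentially many projections. For uncorrelated predictors with $p\gg n$, overfitting exactly cancels the gain from averaging: $e^{\alpha n}$ projections have the same limiting mean squared error as one, for every $\alpha$. The predictive density then converges to a random Pitman–Yor mixture of normals.

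## 1 Introduction

Data sets with very many predictors are common, and much effort has gone into making Bayesian inference affordable for the model
$$y=X\gamma+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),$$
where $X$ is $n\times p$. Guhaniyogi and Dunson (2013) proposed Bayesian compressed regression (BCR), which replaces the predictors by $m$ random linear combinations and so has a closed form posterior. The analysis is repeated for $s$ projections, and the results are combined by Bayesian model averaging. The same recipe has been used for Gaussian processes (Guhaniyogi and Dunson, 2014) and vector autoregressions (Koop et al., 2019).

The averaging step is meant to make the answer insensitive to the matrices that happen to be drawn. Its authors report little further gain beyond about 100 projections. Their theory, like that of Mukhopadhyay and Dunson (2020), treats a single projection. We ask what the model average computes, and whether it removes this sensitivity.

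We assign to each projection the ridge penalty $\nu$ that fits the data equally well. The key result is that the density of $\log\nu$ is, up to polynomial factors, an explicit function $e^{-\mathcal I(\nu)}$ that does not involve $y$. This holds for every design and arbitrarily far into the tails. Hence $s$ draws reach the penalties with $\mathcal I(\nu)\le\log s$, and the marginal likelihood chooses among them. When it chooses the edge of this range, a few extreme draws carry most of the weight. We find their limiting law and the resulting prediction error.

Risk bounds for compressed least squares go back to Maillard and Munos (2009), and equally weighted averages were studied by Thanei et al. (2017) and Slawski (2018). A single projection is known to act like a ridge penalty (Dereziński et al., 2020; Bach, 2024; LeJeune et al., 2024). The closest result is that of Patil and LeJeune (2024): for a fixed number $s$ of equally weighted sketches, the risk is a ridge risk plus a term proportional to $1/s$. These results describe typical projections, whereas marginal likelihood weights seek out rare ones. Ensembles of selected projections were studied by Cannings and Samworth (2017) and Zhou and Cannings (2024), and the latter choose the size of the search empirically. The endpoints $s=1$ and $s=\infty$ correspond to random and learned features in a Bayesian linear network (Zavatone-Veth et al., 2022). Our contribution is the range between them.

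Several ideas come from elsewhere. Minka (2000) stressed that Bayesian averaging tends to select rather than combine. Chatterjee and Diaconis (2018) showed that importance sampling, of which BCR is an instance, needs a sample size exponential in a relative entropy. Freezing is familiar from the random energy model (Derrida, 1981; see Concetti and Franchini, 2026, for linear energies), and we identify the weights through identities of the kind introduced by Ghirlanda and Guerra (1998). Formally setting $m=0$ in $\mathcal I$ gives the random coding rate of Harbuzova et al. (2026), whose tuning parameter is likewise independent of the vector being approximated.

Section 2 sets up the model average. Section 3 states the main results, Section 4 works out two examples, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 The Model Average and the Ridge Path

### 2.1 A single projection

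Let $\Phi$ be an $m\times p$ matrix obtained by orthonormalizing independent standard Gaussian rows, as in Guhaniyogi and Dunson (2014). Its row space $V$ is a uniformly distributed $m$-dimensional subspace. We assume $5\le m\le p-2$. Discrete entries are considered in Section 4. The compressed model is
$$y\sim N(X\Phi'\beta,\sigma^2I),\qquad \beta\mid\sigma^2\sim N(0,\sigma^2\lambda^{-1}I),\qquad \pi(\sigma^2)\propto\sigma^{-2},$$
where the default is $\lambda=1$. Put $A=X'X+\lambda I$ and $b=X'y$, and assume $b\ne0$. Define
$$\Pi=\Phi'(\Phi A\Phi')^{-1}\Phi,\qquad t=\Pi b,\qquad Q(V)=y'y-b't,\qquad \Delta(V)=\det(\Phi A\Phi').$$
These depend only on $V$. The posterior mean of $\gamma=\Phi'\beta$ is $t$, and the marginal likelihood is proportional to
$$\ell(V)=\Delta(V)^{-1/2}Q(V)^{-n/2}.$$
The predictive distribution at $x$ is Student with $n$ degrees of freedom, location $x't$ and squared scale $Q(V)(1+x'\Pi x)/n$.

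For $\nu>0$, let
$$g_\nu=(A+\nu I)^{-1}b,\qquad Q_\nu=y'y-b'g_\nu .$$
Thus $g_\nu$ is the uncompressed ridge estimator with penalty $\lambda+\nu$. Almost surely $0<b't<b'A^{-1}b$, so there is a unique $\nu=\nu(V)$ with $Q(V)=Q_\nu$. We call it the *implicit penalty* of $V$.

### 2.2 Model averaging

Draw $V_1,\dots,V_s$ independently. The weights and the model averaged posterior mean are
$$w_l=\frac{\ell(V_l)}{\sum_k\ell(V_k)},\qquad \hat\gamma=\sum_{l=1}^s w_lt_l .$$

The limit $s\to\infty$ with the data fixed is elementary. The prior on $\gamma$ becomes spherical, with $\lambda\|\gamma\|^2/\sigma^2\sim\chi^2_m$. A $\chi_m^2$ variable is a $\chi^2_p$ variable times an independent beta variable, so this prior is
$$\gamma\mid\nu,\sigma^2\sim N\Big(0,\frac{\sigma^2}{\lambda+\nu}I\Big),\qquad \frac{\lambda}{\lambda+\nu}\sim\mathrm{Beta}\Big(\frac m2,\frac{p-m}2\Big).$$
The posterior density of $\log\nu$ is proportional to
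$$\nu^{(p-m)/2}\det(A+\nu I)^{-1/2}\,Q_\nu^{-n/2}.\tag{1}$$
With infinitely many projections, BCR is therefore hierarchical ridge regression. We now turn to finite $s$.

## 3 Limiting Behavior of the Model Average

### 3.1 Notation and Framework

The data are fixed, and probabilities refer to the projections. Let $a_1\ge\dots\ge a_p\ge\lambda$ be the eigenvalues of $A$, and put $L=\log(npa_1/\lambda)$. If $|x_{ij}|\le1$ and $\lambda=1$, then $L\le3\log(np)$. Limits are taken along a sequence of problems in which everything, including $s$, may vary.

Let $\mathrm{df}(\nu)=\sum_j a_j/(a_j+\nu)$, and let $\kappa$ solve $\mathrm{df}(\kappa)=m$. Define
$$\mathcal I(\nu)=\frac12\int_\nu^\kappa\{\mathrm{df}(v)-m\}\frac{dv}{v},\qquad \Psi(\nu)=-\mathcal I(\nu)-\frac n2\log Q_\nu .$$
The function $\mathcal I$ is nonnegative, convex in $\log\nu$, and zero at $\kappa$. Differentiation shows that $e^{-\mathcal I(\nu)}\propto\nu^{(p-m)/2}\det(A+\nu I)^{-1/2}$, so $e^\Psi$ is proportional to (1). Also
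$$\frac{d\Psi}{d\log\nu}=\frac{D(\nu)}2\{\theta(\nu)-1\},\qquad D(\nu)=\frac{n\nu\|g_\nu\|^2}{Q_\nu},\qquad\theta(\nu)=\frac{\mathrm{df}(\nu)-m}{D(\nu)}.\tag{2}$$

Let $\nu_s\le\kappa$ solve $\mathcal I(\nu_s)=\log s$, and let
$$\hat\nu\in\operatorname*{argmax}_{\nu\ge\nu_s}\Psi(\nu),\qquad \hat g=g_{\hat\nu}.$$
By (2), $\hat\nu\le\kappa$ and $0\le\theta(\hat\nu)\le1$, with $\theta(\hat\nu)=1$ whenever $\hat\nu>\nu_s$. For $c>0$, the set of near maximizers is
$$\mathcal S_c=\Big\{\nu:\ \mathcal I(\nu)\le\log s+cL,\quad\Psi(\nu)\ge\max_{\mathcal I(v)\le\log s-cL}\Psi(v)-cL\Big\},$$
where an empty maximum is $-\infty$. Finally, put
$$G_\nu=(A+\nu I)^{-1}(A+\kappa I)^{-1},\quad T_\nu=\operatorname{tr}(AG_\nu),\quad\Sigma_\nu=\frac{\nu\|g_\nu\|^2}{T_\nu}G_\nu,\quad N=\sum_j\frac{\kappa a_j}{(a_j+\kappa)^2}.$$
Note that $N\le\min(m,p-m)$. We write $\|v\|_\Omega^2=v'\Omega v$.

### 3.2 Main Results

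The first result holds in finite samples and needs no further assumptions.

**Theorem 3.1.** *There is an absolute constant $C$ such that the following hold.*

*(a) The variable $\log\nu(V)$ has a density $f$ satisfying $|\log f(\log\nu)+\mathcal I(\nu)|\le CL$ for all $\nu>0$.*

*(b) For every $s\ge1$ and $c>0$,*
$$E\sum_{l=1}^s w_l\,1\{\nu(V_l)\notin\mathcal S_c\}\le e^{-(c-C)L}.$$

Drawing more projections thus opens up more of the ridge path, but it does so slowly. Since $\mathrm{df}(v)\ge\mathrm{df}(\nu)\nu/v$ for $v\ge\nu$,
$$2\mathcal I(\nu)\ge\mathrm{df}(\nu)-m-m\log\{\mathrm{df}(\nu)/m\}\qquad(\nu\le\kappa).\tag{3}$$
It follows that $\mathrm{df}(\nu_s)\le m+2\sqrt{m\log s}+2\log s$ for every design. This quantifies the diminishing returns from increasing $s$.

**Theorem 3.2.** *Assume that*

*(i) $N/L\to\infty$;*

*(ii) $\sup_{\nu\in\mathcal S_c}|\log(\nu/\hat\nu)|\to0$ for each fixed $c$.*

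*Then, for any $\gamma_0\in\mathbb R^p$ and any matrix $0\preceq\Omega\preceq I$,*
$$\|\hat\gamma-\gamma_0\|_\Omega^2=\|\hat g-\gamma_0\|_\Omega^2+\Big(\sum_lw_l^2\Big)\operatorname{tr}(\Omega\Sigma_{\hat\nu})+\mathrm{Rem},$$
*where $E|\mathrm{Rem}|=o(\Lambda)$ and $\Lambda=\|\gamma_0\|_\Omega^2+\|\hat g\|^2+\operatorname{tr}(\Omega\Sigma_{\hat\nu})$.*

If $\gamma_0$ is the true coefficient and $\Omega$ is the second moment matrix of a future predictor, the left side is the excess prediction error. With $\kappa$ in place of $\hat\nu$ and $1/s$ in place of $\sum w_l^2$, the right side has the known form for equal weights.

When $N$ is of order $m$, condition (i) asks that $m$ be large compared with $L$. Condition (ii) rules out near ties between separated penalties. Neither condition bounds $s$. It remains to find the factor $\sum w_l^2$.

For $0<\theta_0<1$, let $\mathrm{PD}(\theta_0,0)$ denote the law of the ranked, normalized points of a Poisson process on $(0,\infty)$ with intensity $x^{-1-\theta_0}dx$ (Pitman and Yor, 1997).

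**Theorem 3.3.** *Assume (i), (ii) and*

*(iii) $m=O\{D(\hat\nu)\}$.*

*Then*
$$E\sum_lw_l^2=1-\theta(\hat\nu)+o(1).$$
*If $\theta(\hat\nu)\to\theta_0\in(0,1)$, the ranked weights converge in distribution to $\mathrm{PD}(\theta_0,0)$. The largest weight tends in probability to one if $\theta(\hat\nu)\to0$, and to zero if $\theta(\hat\nu)\to1$.*

Condition (iii) says that the fit responds appreciably to the penalty. When $\Psi$ has one mode, the theorems give a sharp threshold.

**Corollary 3.4.** *Assume (i). Suppose that $\theta>1$ on $(0,\nu_*)$ and $\theta<1$ on $(\nu_*,\infty)$. Suppose also that, for each $x>0$, $|\theta-1|$ stays bounded away from zero on $\{|\log(\nu/\nu_*)|\ge x\}$, and that $m=O(\min_{[\nu_*,\kappa]}D)$. Put $\log s_*=\mathcal I(\nu_*)$.*

*Then $m=O(\log s_*)$, conditions (ii) and (iii) hold for every sequence $s$, and $\hat\nu=\max(\nu_s,\nu_*)$. The quantity $E\sum w_l^2$ tends to zero if $s\ge s_*$, and is bounded away from zero if $\limsup\log s/\log s_*<1$.*

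The projection noise therefore averages out only at the exponentially large $s$ for which the penalty reaches its empirical Bayes value.

## 4 Examples

Take $\lambda=1$, and write $\mathrm{kl}(\mu,z)=\mu\log(\mu/z)+(1-\mu)\log\{(1-\mu)/(1-z)\}$.

*Moderate dimension case*

Let $X'X=nI$ and $R^2=b'A^{-1}b/y'y$. Parametrize the path by the shrinkage factor $z=(n+1)/(n+1+\nu)$. Then
$$\mathcal I=\frac p2\mathrm{kl}(m/p,z),\qquad\theta=\frac{(p-m/z)(1-R^2z)}{nR^2(1-z)},\qquad\operatorname{tr}\Sigma_\nu=z(1-z)\|A^{-1}b\|^2 .$$
On $[m/p,1)$, $\theta$ increases from $0$ to $\infty$. Corollary 3.4 applies whenever $m/p$, $p/n$ and $R^2$ have limits in $(0,1)$. The table evaluates the limiting formulas at $n=1000$, $p=500$, $m=100$ and $R^2=0.8$.

| $s$ | $1$ | $10^2$ | $10^6$ | $\ge10^{112}$ |
|---|---|---|---|---|
| shrinkage factor $z$ | 0.20 | 0.28 | 0.35 | 0.85 |
| surviving fraction of noise, $1-\theta$ | 1 | 0.80 | 0.70 | 0 |

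*High dimension case*

For independent standardized sub-Gaussian predictors with $p/n\to\infty$, the matrix $XX'/p$ tends to the identity. In this regime the whole predictive density can be found.

**Corollary 4.1.** *Suppose that $p/n\to\infty$, $\log p=o(n)$, $\|XX'/p-I\|\to0$, $y'y/n\to v_y\in(0,\infty)$, $m/n\to\mu\in(0,1)$ and $n^{-1}\log s\to\alpha\in[0,\infty)$. Let $\rho\in[\mu,1)$ solve $\mathrm{kl}(\mu,\rho)=2\alpha$, and put $\tau=v_y/(1-\mu)$.*

*(a) The ranked weights converge in distribution to $(W_j)\sim\mathrm{PD}(1-\mu/\rho,0)$, read as $(1,0,\dots)$ when $\alpha=0$.*

*(b) For any $\gamma_0$ of bounded norm, and whatever the value of $\alpha$,*
$$E\|\hat\gamma-\gamma_0\|^2=\|\gamma_0\|^2+\frac{\mu}{1-\mu}\,v_y+o(1).$$

*(c) At an independent point $x\sim N(0,I_p)$, the predictive density converges in distribution, in $L^1(\mathbb R)$, to the density of*
$$\sum_jW_j\,N\big(\sqrt{\rho\tau}\,Z_j,\ (1-\rho)\tau\big),$$
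*where the $Z_j$ are independent standard normals, independent of $(W_j)$.*

*(d) If also the $x_{ij}$ are uniformly bounded and $\log p/\log n\to\infty$, then (a)–(c) remain true when the Gaussian entries are replaced by independent draws from any fixed, bounded, centered, nondegenerate law.*

Part (b) is an exact cancellation. Searching inflates the noise of each selected fit by the factor $\rho/\mu$, and averaging multiplies it by $E\sum W_j^2=\mu/\rho$. By contrast, a plain average of two fits halves the term $\mu v_y/(1-\mu)$. Part (d) covers the three-point law of Guhaniyogi and Dunson (2013) at its centered value $\psi=1/2$, for $p=\exp(n^\zeta)$ with $0<\zeta<1$.

## 5 Discussion

In the regimes studied here, marginal likelihood weights mainly tune a ridge penalty. Below $s_*$ they leave a positive fraction of the projection noise in place. The limit $s=\infty$ needs no projections at all, since (1) can be evaluated from one singular value decomposition.

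We have kept $m$ common to all projections. If several dimensions are mixed, the results describe the average within each dimension. The general theorems use rotational invariance, and the uncentered three-point laws with $\psi\ne1/2$ are not covered. We have also not tracked absolute constants, so the table illustrates the limits and is not a finite sample guarantee.

## 6 Appendix

Constants $C$ may change from line to line. Write $K=a_1/\lambda$, and let $P_U$ be the orthogonal projector onto $U$. We first collect some elementary facts and then prove three propositions.

As a function of $x=\log(\nu/\kappa)$, $\mathcal I$ has derivative at most $p/2$ in absolute value. Its second derivative is $\frac12\sum_j a_j\nu/(a_j+\nu)^2\ge\frac12Ne^{-|x|}$. Hence
$$\mathcal I(\kappa e^x)\ge\tfrac N6\min(x^2,|x|).\tag{4}$$
Since $D\le n\nu/\lambda$, both $-\mathcal I$ and $\Psi$ have derivative at least $1/4$ for $\nu\le\lambda/(4np)$. Both have derivative at most $-1/4$ for $\nu\ge2pa_1$. Thus $\kappa\le2pa_1$, and
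$$\int_{\phi\le x}e^{\phi}\,d\log\nu\le CLe^x\qquad\text{for }\phi\in\{-\mathcal I,\Psi\},\ x\in\mathbb R.\tag{5}$$

The logarithms of $\mathrm{df}(\nu)$, $Q_\nu$, $\|g_\nu\|$, $D(\nu)$ and the eigenvalues of $\Sigma_\nu$ are Lipschitz in $\log\nu$, with absolute constants. Also $\|g_\nu-\hat g\|\le|\hat\nu/\nu-1|\,\|\hat g\|$.

For any subspace $U$, let $\Delta(U)$ be the determinant of $A$ compressed to $U$. Interlacing and a Gaussian integral in polar coordinates give
$$\lambda^k\le\frac{\Delta(U')}{\Delta(U)}\le a_1^k,\qquad\int_{S(U)}(u'Au)^{-\dim U/2}\,du=\Delta(U)^{-1/2}.\tag{6}$$
Here $U$ has codimension $k$ in $U'$, and $du$ is the uniform probability on the unit sphere $S(U)$.

Put $\mathbf e=\hat g/\|\hat g\|$. For a subspace $V$ with implicit penalty $\nu$, let
$$r=b-At,\qquad W=V\cap t^\perp,\qquad h=t-g_\nu .$$
The normal equations say that $t\in V$ and $r\perp V$, and almost surely both vectors are nonzero. Since $b'h=0$, the unit vector $u$ along $(A+\nu I)^{1/2}h$ lies in $H_\nu=\{(A+\nu I)^{-1/2}b\}^\perp$.

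Let $\mathbf e_\perp$ be the unit vector along the projection of $\mathbf e$ onto $\{t,r\}^\perp$. If that projection vanishes, take any unit vector of the space, chosen measurably in $t$. Put $B=\|P_W\mathbf e_\perp\|^2$.

**Proposition 6.1.** *Let $P$ be the uniform law of $V$. There are a law $P_0$ and a function $\tilde\Delta(V)$ with $|\log(dP/dP_0)|\le CL$ and $|\log(\Delta/\tilde\Delta)|\le CL$, such that under $P_0$:*

- *$(\nu,u)$, $B$ and $\tilde\Delta$ are independent;*
- *$\log\nu$ has density proportional to $e^{-\mathcal I(\nu)}$;*
- *given $\nu$, the vector $u$ has density proportional to $(u'Au)^{-(m-1)/2}$ on $S(H_\nu)$;*
- *$B\sim\mathrm{Beta}\{(m-1)/2,(p-m-1)/2\}$.*

**Proof.** *Step 1: the law of $(t,W)$.* The map $V\mapsto t$ takes values in the ellipsoid $\{t:t'(b-At)=0\}$, whose defining function has gradient $r-At$. When $t,r\ne0$, the fiber over $t$ is the Grassmannian of $(m-1)$-dimensional subspaces $W\subset\{t,r\}^\perp$.

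A tangent vector at $V$ is a linear map $Z:V\to V^\perp$, with the Frobenius norm. Differentiating the normal equations gives $P_{V^\perp}\dot t=Zt$ and $P_VA\dot t=Z'r$. Thus
$$\mathcal A\dot t=Z'r+Zt,\qquad\mathcal A=P_VA+P_{V^\perp},\qquad\det\mathcal A=\Delta(V).$$
Let $\bar t,\bar r$ be the unit vectors along $t,r$. The directions orthogonal to the fiber are $Z=z_0\bar r\bar t'+\bar rz_1'+z_2\bar t'$, with $z_1\in W$ and $z_2\in V^\perp\cap r^\perp$. For these,
$$Z'r+Zt=z_0(\|r\|\bar t+\|t\|\bar r)+\|r\|z_1+\|t\|z_2 .$$

Adjoin the vector $x=\mathcal A^{-1}r/\|r\|^2$. It satisfies $(r-At)'x=(r-t)'\mathcal Ax=1$, so its component normal to the ellipsoid is $1/\|r-At\|$. Together with $x$, the images $\dot t$ of an orthonormal basis of these directions span the volume $\Delta^{-1}\|r\|^{m-1}\|t\|^{p-m-1}$. By the coarea formula, $P$ is proportional to
$$\Delta(V)\,\|t\|^{-(p-m-1)}\|r\|^{-(m-1)}\,\delta(t'r)\,dt\,dW.\tag{7}$$
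Here $dW$ is uniform, and $\delta(t'r)\,dt$ denotes surface measure divided by $\|r-At\|$.

*Step 2: coordinates along the ridge path.* Write $g=g_\nu$, $\zeta=\nu\|g\|^2$ and $\xi=(A+\nu I)^{1/2}h=\varrho u$. We have $|d(b'g_\nu)|=\zeta\,d\log\nu$. On the slab $0<b't<b'A^{-1}b$, it follows that
$$dt\propto\zeta\,(b'g)^{-1/2}\det(A+\nu I)^{-1/2}\varrho^{p-2}\,d\varrho\,du\,d\log\nu .$$
Also $r=\nu g-Ah$ and $g'Ah=-\nu g'h$. The constraint is therefore
$$t'r=\zeta+2\nu g'h-h'Ah=0.\tag{8}$$
For each $(\nu,u)$ it has exactly one root $\varrho>0$. Expanding and using (8), at this root
$$\nu\|t\|^2=\varrho^2,\qquad\|r\|^2=\varrho^2\,u'Au,\qquad\varrho\,\partial_\varrho(t'r)=-(\zeta+h'Ah).$$
Since $b'g=t'At$, substitution shows that (7) is proportional to
$$\Delta(V)\,J\,e^{-\mathcal I(\nu)}(u'Au)^{-(m-1)/2}\,d\log\nu\,du\,dW,\qquad J=\frac{\|t\|}{\sqrt{t'At}}\cdot\frac{\zeta}{\zeta+h'Ah}.\tag{9}$$

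*Step 3: bounded factors.* We have $(\nu g'h)^2=|\nu g'h|\,|g'Ah|\le\zeta K^{1/2}h'Ah$. Then (8) gives $h'Ah\le6K^{1/2}\zeta$, so $\sup J/\inf J\le7K$.

For a hyperplane $H$, the intersection $V\cap H$ is uniform in $H$. By (6),
$$\int_{S(H)}(u'Au)^{-(m-1)/2}du=E\,\Delta(V\cap H)^{-1/2}\in[\lambda^{1/2},a_1^{1/2}]\cdot E\,\Delta(V)^{-1/2}.$$
The normalizing constant of $u$ thus varies with $\nu$ by a factor of at most $K^{1/2}$.

*Step 4: decoupling the determinant.* Choose, measurably in $t$, a product $O_t$ of at most three reflections taking the first three coordinate vectors $\mathbf i_1,\mathbf i_2,\mathbf i_3$ to $\bar t,\bar r,\mathbf e_\perp$. Under $dW$, the subspace $W_0=O_t^{-1}W$ is uniform in $\{\mathbf i_1,\mathbf i_2\}^\perp$. Hence $B=\|P_{W_0}\mathbf i_3\|^2$ has the stated beta law. By rotational invariance it is independent of $U=W_0\cap\mathbf i_3^\perp$.

The map $O_t$ is the identity on a subspace of codimension at most three, so $\dim(U\cap V)\ge m-5$. By (6), $\tilde\Delta=\lambda^2\Delta(U)$ is within a factor $K^5$ of $\Delta(V)$.

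Let $P_0$ give $(\nu,u)$ the stated law and, independently, give $W_0$ the law proportional to $\tilde\Delta\,dW_0$. By (9) and Step 3, the supremum and infimum of $dP/dP_0$ have ratio at most $e^{CL}$. Both measures are probabilities, which finishes the proof. ∎

**Proposition 6.2.** *Let $\omega=E\Delta^{-1/2}$. Then $E(\Delta^{-1/2}\mid\nu)\le e^{CL}\omega$ and $E(\Delta^{1/2}\mid\nu)\le e^{CL}/\omega$.*

**Proof.** By Proposition 6.1, conditioning on $\nu$ changes either moment by a factor of at most $e^{CL}$. It remains to bound $\omega E\Delta^{1/2}$.

Let $v$ be uniform on $S(V)$. Given $v$, the subspace $V$ is distributed as the span of $v$ and a uniform $(m-1)$-dimensional subspace. So (6) gives $E(\Delta^{1/2}\mid v)\ge K^{-1/2}E\Delta^{1/2}$. Using (6) again,
$$1=E\{\Delta^{1/2}(v'Av)^{-m/2}\}\ge K^{-1/2}\,\omega\,E\Delta^{1/2}.\qquad∎$$

Under (i), put $M=\sqrt{NL}$, so that $L=o(M)$ and $M=o(N)$.

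**Proposition 6.3.** *Assume (i). Fix $\nu\le2\kappa$, a vector $v$ and $0\preceq\Omega\preceq I$, and drop the subscript $\nu$. Outside an event of $P_0(\cdot\mid\nu)$-probability at most $e^{-c_1M}$, where $c_1>0$ is absolute,*
$$|v'h|=o(\|v\|\|g\|),\qquad h'\Omega h=\operatorname{tr}(\Omega\Sigma)+o\{\operatorname{tr}(\Omega\Sigma)+\|g\|^2\},$$
$$\|t\|^2\sim\frac{(p-m)\|g\|^2}{\kappa T},\qquad\|r\|^2\sim\frac{m\nu\|g\|^2}{T},\qquad B\sim\frac mp .$$
*The error bounds are deterministic and uniform in $\nu,v,\Omega$.*

**Proof.** Give $(Z,\log\tilde\kappa)\in H_\nu\times\mathbb R$ the density proportional to
$$\tilde\kappa^{(p-m)/2}\exp\{-Z'(A+\tilde\kappa I)Z/2\}.$$
Integrating out $\tilde\kappa$ and then $\|Z\|$ shows that $Z/\|Z\|$ has the law of $u$.

Integrating out $Z$ instead, and using interlacing, the density of $x=\log(\tilde\kappa/\kappa)$ is proportional to $e^{-\mathcal I(\tilde\kappa)}$ times a factor between $(\lambda+\tilde\kappa)^{1/2}$ and $(a_1+\tilde\kappa)^{1/2}$. It is therefore at most $\exp\{CL+|x|/2-\mathcal I(\tilde\kappa)\}$. By (4), we may assume $|x|\le\sqrt{M/N}$.

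Given $\tilde\kappa$, the vector $\mathbf z=(A+\nu I)^{-1/2}Z$ is centered Gaussian. Its covariance is $(A+\nu I)^{-1}(A+\tilde\kappa I)^{-1}$ minus a positive semidefinite matrix of rank one. For any fixed $F\succeq0$, Gaussian concentration gives, outside probability $Ce^{-M}$,
$$|v'\mathbf z|\le C\sqrt{Mv'Gv},\qquad\|\mathbf z\|_F=\{1+o(1)\}\sqrt{\operatorname{tr}FG}+O\Big(\sqrt{M\|F^{1/2}GF^{1/2}\|}\Big).\tag{10}$$

Now $\|G\|\le1/(\nu\kappa)$, $\|AG\|\le1/\kappa$ and $\kappa T\ge N/2$. Hence $\mathbf z'A\mathbf z\sim T$ and $\nu g'\mathbf z=o(\sqrt{\zeta T})$. Since $h$ is a positive multiple of $\mathbf z$, equation (8) yields
$$h=\{1+o(1)\}\sqrt{\zeta/T}\;\mathbf z .$$
The first two claims follow from (10), because $M\zeta\|G\|/T\le2M\|g\|^2/N$.

For the next two, recall that $\nu\|t\|^2=h'(A+\nu I)h$ and $\|r\|^2=h'A(A+\nu I)h$. For these two choices of $F$, the matrix $FG$ has trace $(p-m)/\kappa$ and $m$ respectively, and norm at most $1/\kappa$ and $1$. Both $p-m$ and $m$ are at least $N$, so (10) gives the claims. The claim for $B$ follows from chi-squared concentration. ∎

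**Proof of Theorem 3.1.** By (5) and the bound on the derivative of $\mathcal I$, the integral $\int e^{-\mathcal I}d\log\nu$ lies between $1/p$ and $CL$. Part (a) now follows from Proposition 6.1.

For (b), write $\nu_l=\nu(V_l)$. By (a), (5) and a union bound, some $l$ has $\mathcal I(\nu_l)>\log s+cL$ with probability at most $e^{-(c-C)L}$. This suffices if $\log s<cL$.

Otherwise let $\nu_0$ maximize $\Psi$ on $\{\mathcal I\le\log s-cL\}$. By (a), Proposition 6.2 and Markov's inequality, the event
$$|\log(\nu/\nu_0)|\le1/(np),\qquad\Delta^{-1/2}\ge e^{-CL}\omega$$
has probability $\pi\ge e^{-\mathcal I(\nu_0)-CL}$. Thus $s\pi\ge e^{(c-C)L}$. By Chebyshev's inequality, at least $s\pi/2$ draws fall in this event, except with probability $4e^{-(c-C)L}$. In that case
$$\sum_l\ell(V_l)\ge s\omega\,e^{\Psi(\nu_0)-CL}.$$
On the other hand, (a), Proposition 6.2 and (5) give
$$E\sum_l\ell(V_l)\,1\{\Psi(\nu_l)<\Psi(\nu_0)-cL\}\le s\omega\,e^{\Psi(\nu_0)-(c-C)L}.$$
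Dividing, and adding the exceptional probabilities, proves (b). ∎

**Proof of Theorem 3.2.** Call $l$ *good* if $\nu_l\in\mathcal S_c$ and the conclusions of Proposition 6.3 hold for $V_l$, with both $v=\mathbf e$ and $v=\Omega(\hat g-\gamma_0)$. Call $(l,k)$ good if both indices are good and, when $l\ne k$, the bound on $v'h_l$ also holds for $v=\Omega h_k$. By (ii), eventually $\mathcal S_c\subset(0,2\kappa]$.

Let $\mathcal F$ be generated by all the pairs $(\nu_l,\tilde\Delta_l)$. The normalized weights $\tilde w_l\propto\tilde\Delta_l^{-1/2}Q_{\nu_l}^{-n/2}$ are $\mathcal F$-measurable, and $w_l\le e^{CL}\tilde w_l$. Given $\mathcal F$, the pairs $(u_l,B_l)$ are independent, and each has law at most $e^{CL}$ times its law under $P_0(\cdot\mid\nu_l)$. Theorem 3.1(b) and Proposition 6.3 therefore give
$$E\sum_{l,k}w_lw_k\,1\{(l,k)\text{ not good}\}\le e^{-(c-C)L}+e^{CL-c_1M}.\tag{11}$$
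This bound does not involve $s$. Since $L\ge\log N\to\infty$, we can fix $c$ so large that it tends to zero even after multiplication by any of the factors $e^{CL}$ below.

For good $l$, condition (ii) gives $\|g_{\nu_l}-\hat g\|=o(\|\hat g\|)$ and $\operatorname{tr}(\Omega\Sigma_{\nu_l})=\{1+o(1)\}\operatorname{tr}(\Omega\Sigma_{\hat\nu})$. Write $t_l=g_{\nu_l}+h_l$ and use $\|\Omega v\|\le\|v\|_\Omega$. For a good pair we obtain
$$(t_l-\gamma_0)'\Omega(t_k-\gamma_0)=\|\hat g-\gamma_0\|_\Omega^2+1\{l=k\}\operatorname{tr}(\Omega\Sigma_{\hat\nu})+o(\Lambda).\tag{12}$$
For any pair the error in (12) is at most $e^{CL}\Lambda$, because $\|t_l\|\le\|b\|/\lambda\le3pK\|\hat g\|$. Multiply by $w_lw_k$, sum, and apply (11). ∎

**Proof of Theorem 3.3.** Write $D=D(\hat\nu)$ and $\theta=\theta(\hat\nu)$. By (i) and (iii), $D\to\infty$.

*Step 1: integration by parts.* Let $\partial$ be differentiation at $x=0$ along the flow $V\mapsto\exp(x\mathbf e\mathbf e')V$, and put $\eta=\|P_V\mathbf e\|^2$. Write
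$$V=(V\cap\mathbf e^\perp)\oplus\operatorname{span}\big(\sqrt\eta\,\mathbf e+\sqrt{1-\eta}\,\mathbf f\big),$$
where $\mathbf f$ is a unit vector orthogonal to $\mathbf e$ and to $V\cap\mathbf e^\perp$. The variable $\eta$ is $\mathrm{Beta}\{m/2,(p-m)/2\}$ and is independent of $(V\cap\mathbf e^\perp,\mathbf f)$. The flow fixes this pair and translates $\operatorname{logit}\eta$ by $2x$. The log density of $\operatorname{logit}\eta$ has derivative $(m-p\eta)/2$. Hence, for smooth $\varphi$,
$$E\,\partial\varphi(V)=E\{(p\eta-m)\varphi(V)\}.\tag{13}$$

*Step 2: the derivative of the likelihood.* Since $Q(V)=\min_{\gamma\in V}(y'y-2b'\gamma+\gamma'A\gamma)$, we have $\partial Q=-2(\mathbf e'r)(\mathbf e't)$. Jacobi's formula gives $\partial\log\Delta=2\mathbf e'A\Pi\mathbf e-2\eta$. Therefore
$$\partial\log\ell=n(\mathbf e'r)(\mathbf e't)/Q(V)-\mathbf e'A\Pi\mathbf e+\eta .$$
This is always at most $e^{CL}$ in absolute value, because $\|A\Pi\|\le K$ and $Q(V)\ge\max(\lambda\|t\|^2,\|r\|^2/a_1)$.

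For a good index, $\mathbf e't\sim\|\hat g\|$ and $b'(\hat g-t)=(\nu-\hat\nu)\hat g'g_\nu=o(\hat\nu\|\hat g\|^2)$. Using $A\hat g=b-\hat\nu\hat g$,
$$\hat g'r=b'(\hat g-t)+\hat\nu\,\hat g't\sim\hat\nu\|\hat g\|^2 .$$
Applying $\Pi\preceq A^{-1}$ to the vector $A\hat g$ gives
$$0\le\hat\nu^2\hat g'\Pi\hat g\le b'(\hat g-t)+2\hat\nu\,\hat g't-\hat\nu\|\hat g\|^2=O(\hat\nu\|\hat g\|^2).$$
So $\hat g'A\Pi\hat g=\hat g't-\hat\nu\hat g'\Pi\hat g=O(\|\hat g\|^2)$. It follows that $\partial\log\ell\sim D$ for good indices.

*Step 3: the factor $p\eta-m$.* Put $c_t=(\mathbf e'\bar t)^2$ and $c_r=(\mathbf e'\bar r)^2$, so that $\eta=c_t+(1-c_t-c_r)B$. For a good index, Proposition 6.3 and Step 2 give
$$(p-m)c_t\sim\kappa T_\nu,\qquad mc_r\sim\nu T_\nu,\qquad pB\sim m.$$
Moreover $(\kappa-\nu)T_\nu=\mathrm{df}(\nu)-m$, $\nu T_\nu\le m$, and $\kappa T_\nu\le\mathrm{df}(\nu)\sim m+\theta D=O(D)$. Thus
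$$p\eta-m=(p-m)c_t-mc_r+o(m)=\theta D+o(D).$$
Using (11) for the remaining indices, we conclude that
$$E\sum_lw_l\Big\{\Big|\frac{\partial\log\ell(V_l)}{D}-1\Big|+\Big|\frac{p\eta_l-m}{D}-\theta\Big|\Big\}\to0.\tag{14}$$

*Step 4: moments of the weights.* Let $S_k=\sum_lw_l^k$. Let $F=\prod_jS_{k_j}$ be a finite product, and let $F_{-j}$ omit its $j$th factor. Differentiation in $V_l$ gives
$$\partial_lw_i=w_i(1\{i=l\}-w_l)\,\partial\log\ell(V_l).$$
Apply (13) in the variable $V_l$ to $w_l^kF$, with $k\ge1$. Sum over $l$, divide by $D$ and use (14). The result is
$$\Big(k+\sum_jk_j\Big)E(S_{k+1}F)=(k-\theta)E(S_kF)+\sum_jk_jE(S_{k+k_j}F_{-j})+o(1).\tag{15}$$
Taking $k=1$ and $F=1$ gives $ES_2=1-\theta+o(1)$. This settles the two endpoint cases, since $(\max w_l)^2\le S_2\le\max w_l$.

If $\theta\to\theta_0\in(0,1)$, then (15) determines all limiting joint moments of the $S_k$, by induction on the total degree. The law $\mathrm{PD}(\theta_0,0)$ satisfies (15) with $\theta=\theta_0$ and no error term (Talagrand, 2003, Section 1.2). The functions $S_k$, $k\ge2$, are continuous and separate points on the compact set of decreasing nonnegative sequences with sum at most one. Convergence in distribution follows. ∎

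**Proof of Corollary 3.4.** By (2), $\Psi$ is unimodal, so $\hat\nu=\max(\nu_s,\nu_*)$ and (iii) holds. If $\log s<cL$, then $\hat\nu$ and $\mathcal S_c$ lie in $\{\mathcal I\le2cL\}$, and (4) gives (ii).

Otherwise let $\nu^+\le\nu_s\le\nu^-\le\kappa$ solve $\mathcal I(\nu^\pm)=\log s\pm cL$. Convexity and (4) give $\nu^\pm/\nu_s\to1$. The inner maximizer in the definition of $\mathcal S_c$ is $\nu_0=\max(\nu^-,\nu_*)\sim\hat\nu$.

Fix $x>0$. By (2), $\Psi$ falls by at least a constant multiple of $m$ between $\nu_0$ and $e^x\nu_0$, and it keeps falling afterwards. As $m/L\to\infty$, eventually $\mathcal S_c\subset[\nu^+,e^x\nu_0]$. If $\nu_0=\nu_*$, the same argument on the left excludes $\nu<e^{-x}\nu_0$. This proves (ii).

If $s\ge s_*$, then $\theta(\hat\nu)=1$. Since $\mathrm{df}(\nu_*)-m=D(\nu_*)$ is at least a constant multiple of $m$, (3) gives $\log s_*\ge c_2D(\nu_*)$ for some $c_2>0$. On $[\nu_*,\kappa]$, the slope of $\mathcal I$ is at most $D(\nu_*)/2$ in absolute value. Hence $\log s\le(1-\delta)\log s_*$ forces $\log(\nu_s/\nu_*)\ge2c_2\delta$, and $\theta(\hat\nu)$ stays away from one. Theorem 3.3 completes the proof. ∎

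**Proof of Corollary 4.1.** *Parts (a) and (b).* The matrix $A$ has $n$ eigenvalues $p\{1+o(1)\}$, and the rest equal one. Put $\nu=p(1-z)/z$. Uniformly for $z$ in compact subsets of $(0,1)$,
$$\frac{\mathrm{df}}n\to z,\qquad\frac{Q_\nu}n\to(1-z)v_y,\qquad\frac{\nu\|g_\nu\|^2}n\to z(1-z)v_y,\qquad\frac Dn\to z,\qquad\frac{\mathcal I}n\to\frac{\mathrm{kl}(\mu,z)}2 .$$
Also $N/n\to\mu(1-\mu)$ and $L=o(n)$.

By convexity, the set $\{\mathcal I\le\log s+cL\}$ stays in such a compact range. There $d\Psi/d\log\nu=-m/2+o(n)$. So $\hat\nu=\nu_s$, its $z$ tends to $\rho$, and (ii) follows as in the previous proof. Theorem 3.3 gives (a).

At $\hat\nu$ we have $\|\hat g\|\to0$, $T\sim n\rho\mu/p$ and $\operatorname{tr}G\sim\rho\mu/\{p(1-\rho)(1-\mu)\}$. Hence $\operatorname{tr}\Sigma_{\hat\nu}\to\rho\tau$. Since $ES_2\to\mu/\rho$, Theorem 3.2 gives (b).

*Part (c).* We use the following bound (Vershynin, 2018, Theorem 4.6.1). For $k\le p$, a $k\times p$ matrix with independent standardized sub-Gaussian entries has all its singular values in $\sqrt p\pm C(\sqrt k+x)$, with probability at least $1-2e^{-x^2}$.

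Let $\Xi_l$ be the matrices before orthonormalization. We may take $\Phi_l=(\Xi_l\Xi_l')^{-1/2}\Xi_l$. Apply the bound to each $\Xi_l$ and to each stacked pair. Since $s=e^{O(n)}$, with probability $1-O(e^{-n})$,
$$\max_{l,k}\big\|\Xi_l\Xi_k'/p-1\{l=k\}I\big\|=O(\sqrt{n/p}).\tag{16}$$
The singular values of $F_l=X\Phi_l'$ are then $1+o(1)$ times those of the standard Gaussian matrix $Y_l=(XX')^{-1/2}X\Xi_l'$.

For $0<\delta<1$, the smallest singular value of $Y_l$ is below $\delta(n-m+1)/(e\sqrt n)$ with probability at most $\delta^{n-m+1}$ (Halko et al., 2011, Proposition 10.4). So for a small fixed $\delta'$, all singular values $\sigma_j(Y_l)$ exceed $\delta'\sqrt n$ with probability tending to one.

The function $\sum_j\max\{\sigma_j(Y),\delta'\sqrt n\}^{-2}$ is $O(1/n)$-Lipschitz. Its median tends to $\mu/(1-\mu)$ by the Marchenko–Pastur law. Gaussian concentration and a union bound now give $\operatorname{tr}\Pi_l\to\mu/(1-\mu)$ and $\|\Pi_l\|=O(1/n)$, uniformly in $l$.

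The limiting weights sum to one, so it suffices to treat the components with weight above a fixed positive level. By (11), all pairs of these are good with probability tending to one. By (12) with $\gamma_0=0$ and $\Omega=I$, their means $t_l$ have Gram matrix $\rho\tau I+o(1)$. Their locations $x't_l$ are thus asymptotically independent $N(0,\rho\tau)$ variables, independent of the weights. Their squared scales tend to $(1-\rho)v_y\{1+\mu/(1-\mu)\}=(1-\rho)\tau$. This proves (c).

*Part (d).* Scale the entries to unit variance. We use Zaitsev (1987, Theorem 1.1) together with Strassen's coupling theorem. A sum of independent centered vectors in $\mathbb R^n$, each of norm at most $a$, can be coupled with a Gaussian vector of the same covariance so that their distance exceeds $\delta$ with probability at most $Cn^{5/2}\exp\{-\delta/(Cn^{5/2}a)\}$.

Apply this to every column of every $p^{-1/2}X\Xi_l'$, with $a=O(\sqrt{n/p})$ and $\delta=n^{-2}$. Since $p$ exceeds every power of $n$, a union bound over the $ms$ columns is valid. Bound (16) holds for both ensembles, and $\max_l\|Y_l\|=O(\sqrt n)$ for the Gaussian one. Thus, with probability $1-O(e^{-n})$, each $F_l$ is within $o(1/n)$ of its Gaussian counterpart in operator norm.

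On this event the matrices $I+F_lF_l'$, and likewise $I+F_l'F_l$, agree across the two ensembles up to factors $1+o(1/n)$ in the semidefinite order. We have $Q(V_l)=y'(I+F_lF_l')^{-1}y$ and $\Delta(V_l)=\det(I+F_l'F_l)$. Hence the weights, the $Q(V_l)$ and the eigenvalues of $\Pi_l$ agree up to factors $1+o(1)$. The norms $\|t_l\|=\|(I+F_l'F_l)^{-1}F_l'y\|$ agree up to $o(1)$.

Finally, $\|t_l\|\le\|y\|=O(\sqrt n)$ always, and Bernstein's inequality gives $\max_l\|\Xi_l\gamma_0\|=O(\sqrt n)$ with probability $1-O(e^{-n})$. With (16), it follows that $t_l'\gamma_0\to0$ and $t_l't_k\to0$ for $l\ne k$, uniformly and in both ensembles. These are all the quantities on which (a)–(c) depend. The exceptional event, on which any linearly dependent rows are discarded, contributes $O(ne^{-n})$ to (b). ∎
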